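# Merging and no regret: An equivalence and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noguchi (2015) characterizes the sets of strategies with which a prior can merge, and leaves open how merging is related to no-regret learning. I study this question in two-player repeated games with finite actions and perfect monitoring. The main theorem concerns *exposed* sets of strategies. They include all sets of strategies that condition only on the other player's actions (hence all sets of pure strategies in reduced form), and all sets of uniformly mixed strategies whose memory of their own actions fades. For an exposed set, some prior almost weakly merges with every member, whatever the learner plays, if and only if some procedure has no regret against every member under arbitrary payoffs. If the set is also analytic, both properties amount to the absence of a certain dense tree. Neither countability nor a uniform rate is assumed. For pure strategies in reduced form, weak merging is likewise equivalent to no regret relative to total stakes. Without exposure the main equivalence fails. In the pure forecasting model, no-regret sets are shy in the supremum norm, whereas Noguchi's canonical learnable sets never are. This settles a second question in his paper.

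**Keywords.** Bayesian learning, weak merging, no regret, calibration, conditioning rules, shyness.

**JEL classification.** C72, C73, D83.

## 1. Introduction

Learning in repeated games is usually judged by one of two standards. The Bayesian standard is merging (Kalai and Lehrer 1993, 1994; Lehrer and Smorodinsky 1996). A player has a set of theories about her opponent, and her forecasts must become accurate if one of the theories is true. The other standard is no regret. The player must do as well as each theory, even if none is true. Merging restricts her performance on the plays that a theory makes likely, while no regret restricts it on all plays.

Noguchi (2015) shows that countable families of conditioning rules determine which sets can be weakly, or almost weakly, merged. His frequency-based prior also has a no-regret property. In his Remark 5 he suggests that the two standards may be related, and leaves the relation open. The characterization does not supply it, because the rules approximate a theory only on the plays that the theory itself generates. They need not say anything about its advice when it is false.

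This paper shows that, for a wide range of theories, the two standards have exactly the same reach. The condition needed, called *exposure*, restricts only how the opponent reacts to his own past actions. Dependence on time and on the player's actions is arbitrary. For an exposed set, Theorem 1 shows that the following are equivalent:

- almost weak merging, whatever the player's own strategy;
- no regret under arbitrary payoffs;
- calibration against every theory on every play;
- a sublinear description length in terms of conditioning rules.

For analytic sets, the theorem also identifies the only obstruction. It is a tree along which the theories keep disagreeing in a positive fraction of periods.

One consequence is that protection against misspecification costs a Bayesian nothing in the long run. Any prior can be replaced by one that merges whenever the original does. In every stage game and against every opponent, smooth best responses to the new prior then do approximately as well as acting on any theory in a given exposed set that the original could learn.

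The idea is easy to describe when the theories react only to the player's actions. Fix her actual actions, and consider all the sequences of actions that the opponent *might* have taken. A prior that learns a theory gives probability that is not exponentially too small to the sequences typical of that theory. This remains true when the actual sequence is not one of them. So the prior can be run on all these imaginary plays at once, with each play rewarded for the advice it gives in the actual one. The resulting procedure competes with every theory that the prior could have learned.

There are two further results. Theorem 2 treats weak merging. A set admits no regret relative to total stakes if and only if countably many conditioning rules approximate it along every play. For pure strategies in reduced form, this is equivalent to Noguchi's uniform learnability. Theorem 3 shows that the two standards are far apart without exposure. No-regret sets are shy, but the set eventually generated by a nonempty family of rules is never shy. The last statement gives a negative answer to the question in Noguchi (2015, Section 6).

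In game theory, no regret and calibration have been obtained for countably many rules, or for almost every rule under a given measure (Fudenberg and Levine 1999; Lehrer 2003; Sandroni et al. 2003; Noguchi 2009). These are sufficient conditions. Kalai et al. (1999) relate merging to calibration under the true measure, whereas the guarantees here hold on every play.

The closest work is in learning theory. For deterministic binary hypotheses, Ben-David et al. (2009) turn mistake bounds into regret bounds. Hanneke and Wang (2024) obtain an asymptotic equivalence between the correctly specified and misspecified problems, and the pure case of the equivalence in Theorem 1 is close to their result. Finite trees characterize uniform learning (Littlestone 1988; Rakhlin et al. 2015a). Infinite trees characterize learning with finitely many mistakes on sequences whose initial segments are all realizable (Bousquet et al. 2021). Here the theories may be stochastic and may depend on their own past outcomes. Their probabilities are never observed, and no rate is uniform over them.

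For stochastic processes, Ryabko (2011) shows that the two problems differ under average Kullback–Leibler loss, with the stationary processes as an example. Ryabko (2016) shows that all mixtures over a model can have linear regret even when no regret is attainable. Theorem 1 gives a general condition under which the two problems coincide. The prior it produces need not be a mixture over the model.

Section 2 sets out the definitions, and Section 3 proves the equivalence. Section 4 draws its consequences for payoffs. Section 5 turns to weak merging, and Section 6 to the size of learnable sets. The remaining proofs are in the appendices.

## 2. Model

### 2.1 *Basic model and notation*

A player and an opponent choose simultaneously from finite sets $A$ and $B$ in each period, with $\#B\ge2$. Both observe all past actions. Let $H:=\bigcup_{t\ge0}(A\times B)^t$, and let $|h|$ be the length of $h\in H$. An infinite history is written $h_\infty=((a_1,b_1),(a_2,b_2),\dots)$, and $h_t$ is its initial segment of length $t$. I write $h<h'$ if $h$ is a proper initial segment of $h'$.

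For a finite set $Y$, let $\Delta(Y)\subset\mathbb R^Y$ be the simplex, with vertices $\delta_y$. The norm $\|\cdot\|$ is Euclidean. The uniform distribution on $B$ is $\bar p$.

A strategy of the player is a map $\sigma:H\to\Delta(A)$. A *theory* is a strategy $f:H\to\Delta(B)$ of the opponent. Together they induce a probability measure $\mu(\sigma,f)$ on infinite histories. As in Noguchi (2015), a *prior* is identified with its forecasts, so it is any map $\rho:H\to\Delta(B)$. The case $\#A=1$ is the pure forecasting model.

A set of theories is *analytic* if it is empty or is a continuous image of a Polish space, where $\Delta(B)^H$ has the product topology. Every Borel set is analytic. No measurability is assumed unless it is stated.

### 2.2 *Weak and almost weak merging*

**Definition 1.** A prior $\rho$ *learns* $f$ with $\sigma$ if $\|\rho(h_t)-f(h_t)\|\to0$, $\mu(\sigma,f)$-a.s. It *almost learns* $f$ with $\sigma$ if
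$$\frac1T\sum_{t<T}\|\rho(h_t)-f(h_t)\|\to0,\qquad\mu(\sigma,f)\text{-a.s.}$$
A set $F$ of theories is *uniformly (almost) learnable* if one prior (almost) learns every $f\in F$ with every $\sigma$.

These are the one-step forms of weak and almost weak merging. The word "uniformly" refers to the player's strategy, as in Noguchi's Definition 11. It does not refer to the speed of convergence.

### 2.3 *No regret and calibration*

Let $Y$ be a finite set, usually $B$, and let $F$ be a set of maps $H\to\Delta(Y)$. A *procedure* chooses $q_t=q(h_t,u_0,\dots,u_{t-1})\in\Delta(Y)$ and then observes a payoff vector $u_t\in[-1,1]^Y$. Its *regret* against $f$ is
$$R_T(f):=\sum_{t<T}u_t\cdot\big(f(h_t)-q_t\big).$$

**Definition 2.** The set $F$ is *regret-free* if some procedure satisfies $\limsup_TR_T(f)/T\le0$ for every $f\in F$, every $h_\infty$, and every sequence $(u_t)$.

This is the usual model of expert advice (Cesa-Bianchi and Lugosi 2006), with the members of $F$ as experts. The next definition treats them as forecasts.

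**Definition 3.** A prior $\rho$ is *calibrated against* a theory $f$ if, for every $h_\infty$ and every continuous $\varphi:\Delta(B)^2\to\mathbb R^B$,
$$\frac1T\sum_{t<T}\varphi\big(f(h_t),\rho(h_t)\big)\cdot\big(\delta_{b_{t+1}}-\rho(h_t)\big)\to0.\tag{1}$$

### 2.4 *Conditioning rules, catalogs, and trees*

A *conditioning rule* is a finite partition $\mathcal P$ of $H$. A map $g:H\to\Delta(Y)$ with finitely many values is thus a conditioning rule with a distribution attached to each class.

A *catalog* is a countable family of such maps, with weights $w(g)>0$ whose sum is at most 1. The corresponding description length of $f$ is
$$L^\varepsilon_T(f,h_\infty):=\inf\big\{-\log w(g):\ \|g(h_t)-f(h_t)\|\le\varepsilon\text{ for all }t<T\big\}.$$
At most $e^L$ members have weight at least $e^{-L}$, so a finite infimum is attained.

**Definition 4.** A set $F$ has *sublinear complexity* if, for some catalog, $L^\varepsilon_T(f,h_\infty)/T\to0$ for all $f\in F$, all $h_\infty$, and all $\varepsilon>0$. It has *bounded complexity* if the same holds with the requirement $\sup_TL^\varepsilon_T(f,h_\infty)<\infty$.

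The supremum is finite exactly when a single member of the catalog stays within $\varepsilon$ of $f$ along all of $h_\infty$. Countably many catalogs can be *pooled* by multiplying the weights of the $i$th by $2^{-i}$. This adds only a constant to the description lengths that it provides.

**Definition 5.** A *tree* in $F$ consists of a number $\varepsilon>0$, histories $h^s\in H$ indexed by finite binary strings $s$, and theories $f^z\in F$ indexed by infinite binary sequences $z$, such that:

- $h^s<h^{s0}$ and $h^s<h^{s1}$ for all $s$;
- $\|f^z(h^s)-f^{z'}(h^s)\|\ge\varepsilon$ whenever $z$ begins with $s0$ and $z'$ begins with $s1$.

Let $z|n$ denote the first $n$ digits of $z$. The tree is *dense* if $\limsup_nn/|h^{z|n}|>0$ for every $z$.

### 2.5 *Exposed sets*

For $h\in H$, let $[h]$ be the set of histories with the same length as $h$ and the same actions of the player. Let $Q^h_f$ be the distribution on $[h]$ that arises when the player takes these actions and the opponent uses $f$.

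**Definition 6.** A set $F$ of theories is *exposed* if there is a countable family of conditioning rules with the following property. For every $f\in F$ and $\varepsilon>0$, there are a rule $\mathcal P$ in the family and $\eta>0$ such that, whenever $h\in\alpha\in\mathcal P$,
$$\|f(h')-f(h)\|\le\varepsilon\ \text{ for all }h'\in\alpha\cap[h],\qquad Q^h_f(\alpha\cap[h])\ge\eta.$$

In words, the rule summarizes what the opponent remembers about his own play, and no feasible value of the summary is very unlikely. Two kinds of theories qualify.

- A theory is *reactive* if it is constant on each $[h]$. Take the trivial partition and $\eta=1$. Every pure strategy has a reactive *reduced form*, obtained by substituting its own prescriptions for its past actions. This substitution does not change any $\mu(\sigma,f)$.
- A theory is *fading* if $\gamma:=\inf_{h,b}f(h)[b]>0$ and, for every $\varepsilon>0$, there is $k$ such that $\|f(h')-f(h)\|\le\varepsilon$ whenever $h'\in[h]$ agrees with $h$ in the opponent's last $k$ actions. Take the rule that records these actions (all of them if $|h|<k$), and $\eta=\gamma^k$.

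Hence every set of reactive and fading theories is exposed. The constants may differ from one theory to another.

## 3. Equivalence of almost weak merging and no regret

### 3.1 *Main result*

**Theorem 1.** *For an exposed set $F$ of theories, the following are equivalent.*

*(a) $F$ is uniformly almost learnable.*

*(b) $F$ is regret-free.*

*(c) $F$ has sublinear complexity.*

*(d) Some prior is calibrated against every $f\in F$.*

*(e) Some prior $\rho$ satisfies, for every $f\in F$ and every $h_\infty$,*
$$\limsup_T\frac1T\sum_{t<T}\Big(\|\rho(h_t)-\delta_{b_{t+1}}\|^2-\|f(h_t)-\delta_{b_{t+1}}\|^2\Big)\le0.$$

*If $F$ is also analytic, they are equivalent to:*

*(f) There is no dense tree in $F$.*

*Without exposure, (b) $\Leftrightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (e) $\Rightarrow$ (a) still holds, and so does (c) $\Leftrightarrow$ (f) for analytic $F$.*

Exposure cannot be dropped from the full equivalence, even if all probabilities are bounded away from zero.

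**Example 1.** Let $\#A=1$ and $B=\{0,1\}$. For $x\in B^{\mathbb N}$, let $f^x$ give probability $2/3$ to $x_{t+1}$ after $(x_1,\dots,x_t)$, and let it equal $\bar p$ elsewhere. Play almost surely leaves $x$, so the constant prior $\bar p$ learns every $f^x$. Given any prior $\rho$, choose each $x_{t+1}$ to have probability at most $1/2$ under $\rho(x_1,\dots,x_t)$. Along $x$, the squared error of $\rho$ is always at least $1/2$, and that of $f^x$ is $2/9$. Thus (a) holds and (e) fails. ◊

### 3.2 *Bounds of no regret*

The first proposition holds for arbitrary sets. Its proof uses the multiplicative weights of Cesa-Bianchi et al. (2007) and the device of listing corrections from Ben-David et al. (2009). Throughout the paper, $\lambda_k:=2^{-k-1}$ for $k\ge1$. I repeatedly use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

**Proposition 1.** *A set $F$ of maps $H\to\Delta(Y)$ is regret-free if and only if it has sublinear complexity.*

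**Proof.** *Step 1: sufficiency.* Given a catalog, put $W_0(g,k):=w(g)2^{-k}$ and
$$q_t:=\frac{\sum_{g,k}\lambda_kW_t(g,k)\,g(h_t)}{\sum_{g,k}\lambda_kW_t(g,k)},\qquad W_{t+1}(g,k):=W_t(g,k)\big(1+\lambda_k\,u_t\cdot(g(h_t)-q_t)\big).$$
The weights stay positive and their sum is constant, so $W_T(g,k)\le1$. The number $u_t\cdot(g(h_t)-q_t)$ is at most $\min\{2,\sqrt2\|u_t\|\}$ in absolute value, so its square is at most $3\|u_t\|$. Put $S_T:=\sum_{t<T}\|u_t\|$. Taking logarithms for a $g$ that attains the description length gives
$$R_T(f)\le(\varepsilon+3\lambda_k)S_T+\frac{L^\varepsilon_T(f,h_\infty)+k}{\lambda_k}.\tag{2}$$
Since $S_T\le T\sqrt{\#Y}$, and $\varepsilon$ and $k$ are arbitrary, sufficiency follows.

*Step 2: testing a procedure.* Suppose that $q$ has no regret. Fix $\varepsilon>0$, $f\in F$, and $h_\infty$, and define payoffs recursively. If $f(h_t)[y]-q_t[y]>\varepsilon$ for some $y$, let $u_t:=\delta_y$ for one such $y$, and call $t$ a *correction*. Otherwise let $u_t:=0$. In the latter case $\|f(h_t)-q_t\|\le2\varepsilon\#Y$.

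Let $N_T$ be the number of corrections before $T$. Then
$$R_T(f)\ge\varepsilon N_T,\qquad S_T=N_T.\tag{3}$$
Hence $N_T=o(T)$.

*Step 3: the catalog.* Given a set of $M$ marks and $T\ge1$, a *$T$-list* is a subset of $\{0,\dots,T-1\}$ with a mark on each element. Give a $T$-list with $N$ elements the weight
$$\left[(T+1)^3\binom TNM^N\right]^{-1}.\tag{4}$$
Summed over all $T$ and all $T$-lists, these weights are less than 1.

Fix a finite $\varepsilon$-dense set $D\subset\Delta(Y)$ and a map that rounds to a nearest point of $D$. Take $Y\times D$ as the set of marks. A list determines a payoff sequence, which is $\delta_y$ at a time marked $(y,p)$ and zero at unlisted times. It also determines a map $g:H\to D$. Set $g(h):=p$ if $|h|$ is marked $(y,p)$. Otherwise let $g(h)$ be the rounding of the choice that $q$ makes at $h$ under this payoff sequence. These maps, with the weights (4), form a catalog that does not depend on $f$ or $h_\infty$.

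Now list the corrections before $T$, marking each with its $y$ and the rounding of $f(h_t)$. The resulting $g$ is within $(2\#Y+1)\varepsilon$ of $f$ at $h_0,\dots,h_{T-1}$. Since $N_T=o(T)$, its weight is $e^{-o(T)}$. Pooling the catalogs for $\varepsilon=1,1/2,1/3,\dots$ completes the proof. □

### 3.3 *From a prior to a no-regret procedure*

For a conditioning rule $\mathcal P$ and a theory $f$, define $f^{\mathcal P}:H\to\Delta(\mathcal P\times B)$ by
$$f^{\mathcal P}(h)[\alpha,b]:=\sum_{h'\in\alpha\cap[h]}Q^h_f(h')\,f(h')[b].$$
This is the joint distribution of the current class and the opponent's next action, had he used $f$ from the start against the player's actions in $h$.

**Proposition 2.** *If $F$ is uniformly almost learnable, then $\{f^{\mathcal P}:f\in F\}$ is regret-free for every conditioning rule $\mathcal P$.*

**Proof.** Let $\rho$ almost learn every $f\in F$ with every $\sigma$. Put $\rho_k:=(1-\lambda_k^2)\rho+\lambda_k^2\bar p$, and let $\alpha(h')$ be the class of $h'$ in $\mathcal P$.

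*Step 1: the procedure.* At the actual history $h_t$, keep a weight $W_k(h')$ for each $k\ge1$ and each $h'\in[h_t]$. Start with $W_k(h_0):=2^{-k}$. Let $q_t[\alpha,b]$ be proportional to
$$\sum_k\lambda_k\sum_{h'\in\alpha\cap[h_t]}W_k(h')\,\rho_k(h')[b].$$
After observing $u_t$ and $a_{t+1}$, give the extension of $h'$ by $(a_{t+1},b)$ the weight
$$W_k(h')\,\rho_k(h')[b]\,\Big(1+\lambda_k\big(u_t[\alpha(h'),b]-u_t\cdot q_t\big)\Big).$$
All weights are positive. By the choice of $q_t$, their sum over $k$ and $h'$ remains equal to 1.

*Step 2: a change of measure.* Fix $f\in F$, $h_\infty$, the payoffs, and $k$. For $h'\in[h_T]$ with opponent's actions $b'_1,\dots,b'_T$, put $x_t(h'):=u_t[\alpha(h'_t),b'_{t+1}]-u_t\cdot q_t$. Then $|x_t|\le2$ and
$$W_k(h')=2^{-k}\,Q^{h_T}_{\rho_k}(h')\prod_{t<T}\big(1+\lambda_kx_t(h')\big).$$
Let $E$ denote expectation over $h'$ drawn from $Q^{h_T}_f$, with the actual history and the payoffs held fixed. Then $Ex_t=u_t\cdot(f^{\mathcal P}(h_t)-q_t)$. Jensen's inequality gives $E\log(W_k/Q^{h_T}_f)\le\log\sum_{h'}W_k(h')\le0$. Therefore
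$$\lambda_kR_T(f^{\mathcal P})\le k+4\lambda_k^2T+\sum_{t<T}E\,\mathrm{KL}\big(f(h'_t)\,\big\|\,\rho_k(h'_t)\big),\tag{5}$$
where $\mathrm{KL}$ is relative entropy.

*Step 3: using merging.* The function $(p,p')\mapsto\mathrm{KL}(p\,\|\,(1-\lambda_k^2)p'+\lambda_k^2\bar p)$ is continuous on the compact set $\Delta(B)^2$. When $p=p'$, it is at most $-\log(1-\lambda_k^2)\le2\lambda_k^2$. It is therefore bounded by $3\lambda_k^2+c_k\|p-p'\|$ for some constant $c_k$.

Let $\sigma$ take the actions $a_1,a_2,\dots$ of $h_\infty$ regardless of the history. Then $Q^{h_T}_f$ is the law of the first $T$ periods under $\mu(\sigma,f)$. Since $\rho$ almost learns $f$ with $\sigma$, bounded convergence gives
$$\frac1T\sum_{t<T}E\|f(h'_t)-\rho(h'_t)\|\to0.$$
By (5), $\limsup_TR_T(f^{\mathcal P})/T\le7\lambda_k$. This holds for every $k$. □

Exposure lets us recover the advice of $f$ at the actual history from these imaginary plays.

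**Proposition 3.** *An exposed, uniformly almost learnable set has sublinear complexity.*

**Proof.** Take a rule $\mathcal P$ from the family in Definition 6. By Propositions 1 and 2, $\{f^{\mathcal P}:f\in F\}$ has sublinear complexity with respect to some catalog. For each member $g$, define
$$\tilde g(h)[b]:=\frac{g(h)[\alpha(h),b]}{\sum_{b'}g(h)[\alpha(h),b']},$$
with $\tilde g(h):=\bar p$ if the denominator vanishes. The map $\tilde g$ has finitely many values. Give it the weight of $g$, and pool these catalogs over $\mathcal P$.

Given $f\in F$ and $\varepsilon>0$, choose $\mathcal P$ and $\eta$ as in Definition 6. For every $h$, the vector $f^{\mathcal P}(h)[\alpha(h),\cdot\,]$ has mass at least $\eta$. Its normalization is an average of $f$ over $\alpha(h)\cap[h]$, and so lies within $\varepsilon$ of $f(h)$. Normalization is Lipschitz on nonnegative vectors of mass at least $\eta/2$. Thus there is $\varepsilon'>0$, independent of $h$, such that
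$$\|g(h)-f^{\mathcal P}(h)\|\le\varepsilon'\quad\Longrightarrow\quad\|\tilde g(h)-f(h)\|\le2\varepsilon.$$
It follows that $L_T^{2\varepsilon}(f,h_\infty)\le L_T^{\varepsilon'}(f^{\mathcal P},h_\infty)+O(1)=o(T)$. □

### 3.4 *Calibrated priors and trees*

The next proposition leads from a catalog back to a prior. It uses the fixed-point method of forecasting due to Vovk et al. (2005) and Kakade and Foster (2008); see also Foster and Hart (2021). Parts (ii) and (iii) recover, for this prior, merging properties of the kind that Noguchi (2015) establishes for his frequency-based prior.

**Proposition 4.** *Given a catalog with $Y=B$ and a prior $\rho_0$, there is a prior $\rho$ with the following properties.*

*(i) It is calibrated against every theory of sublinear complexity with respect to the catalog.*

*(ii) It learns, with every $\sigma$, every theory of bounded complexity with respect to the catalog.*

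*(iii) For all $\sigma$ and $f$, if $\rho_0$ learns (almost learns) $f$ with $\sigma$, then so does $\rho$.*

**Proposition 5.** *A set of sublinear complexity contains no dense tree, and a set of bounded complexity contains no tree. For analytic sets, both converses hold.*

These propositions are proved in Appendices A and B.

**Proof of Theorem 1.** Proposition 1 gives (b) $\Leftrightarrow$ (c), and Proposition 4 gives (c) $\Rightarrow$ (d). Proposition 5 gives (c) $\Leftrightarrow$ (f) for analytic sets.

Abbreviate $f(h_t)$, $\rho(h_t)$, and $\delta_{b_{t+1}}$ to $f$, $\rho$, and $\delta$. The summand in (e) equals
$$2(f-\rho)\cdot(\delta-\rho)-\|f-\rho\|^2=\|f-\rho\|^2+2(f-\rho)\cdot(\delta-f).$$
The left side shows that (d) implies (e). Under $\mu(\sigma,f)$, the last term on the right is a bounded martingale difference, so its average tends to zero almost surely. Hence (e) implies that the average of $\|f-\rho\|^2$ tends to zero almost surely, which gives (a).

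Finally, (a) implies (c) by Proposition 3. This is the only step that uses exposure. □

## 4. Application to repeated games

### 4.1 *Bayesian learning under misspecification*

Let $\pi:A\times B\to\mathbb R$ be the player's stage payoff, extended bilinearly. A *smooth $\eta$-best response* is a continuous map $\beta:\Delta(B)\to\Delta(A)$ with $\pi(\beta(p),p)\ge\max_a\pi(a,p)-\eta$ for all $p$. Logit choice provides one for every $\eta>0$.

**Corollary 1.** *Let $\rho_0$ be any prior. Let $F$ be an exposed set of theories that $\rho_0$ almost learns with every $\sigma$; for instance, all the reactive and fading theories with this property. There is a prior $\rho$, independent of payoffs, such that the following hold.*

*(i) For all $\sigma$ and $f$, if $\rho_0$ learns (almost learns) $f$ with $\sigma$, then so does $\rho$.*

*(ii) Let $\pi$ be any stage payoff, let $\beta$ be a smooth $\eta$-best response, and put $x_t:=\beta(\rho(h_t))$. For every $f\in F$, every continuous $\psi:\Delta(B)\times\Delta(A)\to\Delta(A)$, and every $h_\infty$,*
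$$\limsup_T\frac1T\sum_{t<T}\Big(\pi\big(\psi(f(h_t),x_t),b_{t+1}\big)-\pi(x_t,b_{t+1})\Big)\le\eta.$$

**Proof.** Apply Proposition 4 to $\rho_0$ and the catalog from Proposition 3. This gives (i). For (ii), use (1) with $\varphi(p,p')[b]:=\pi(\psi(p,\beta(p')),b)-\pi(\beta(p'),b)$, and note that $\varphi(p,p')\cdot p'\le\eta$. □

Thus no continuous way of revising her play in the light of a theory in $F$ would have gained the player more than $\eta$ per period. As usual, the comparison holds the opponent's actions fixed. The passage from calibration to all payoffs at once is familiar; see Gopalan et al. (2022). Noguchi's prior is conditionally consistent for a countable family of rules. The benchmark in Corollary 1 is the set of theories itself, evaluated also on plays that refute them.

### 4.2 *Predictable strategies can be imitated*

Proposition 2 has a consequence for the opponent that does not require exposure.

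**Corollary 2.** *Let $F$ be any uniformly almost learnable set, and fix a stage payoff for the opponent. He has a reactive strategy $f^*$ with the following property. Against every fixed sequence of the player's actions, and for every $f\in F$, his expected total payoff from $f$ over $T$ periods exceeds that from $f^*$ by at most $o(T)$.*

**Proof.** Scale his payoffs into $[-1,1]$, and let $u_t[b]$ be his payoff at $(a_{t+1},b)$. Apply Proposition 2 to the trivial rule $\mathcal P$. The procedure then depends only on the player's past actions, so it defines a reactive strategy $f^*$. The expected payoffs of $f^*$ and $f$ in period $t+1$ are $u_t\cdot q_t$ and $u_t\cdot f^{\mathcal P}(h_t)$. □

## 5. Weak merging

Almost weak merging and ordinary regret both ignore sparse sets of periods. The counterpart of weak merging measures regret against the total stakes $S_T=\sum_{t<T}\|u_t\|$.

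**Definition 7.** A set $F$ is *regret-free at all stakes* if some procedure satisfies $\limsup_TR_T(f)/S_T\le0$ for every $f\in F$, every $h_\infty$, and every payoff sequence with $S_T\to\infty$.

Such a procedure must do well in the periods that matter, however rare they are.

**Theorem 2.** *Let $F$ be any set of theories.*

*(i) $F$ is regret-free at all stakes if and only if it has bounded complexity. If $F$ is analytic, this holds if and only if there is no tree in $F$.*

*(ii) If $F$ is regret-free at all stakes, it is uniformly learnable. The converse holds if the theories in $F$ are pure and reactive.*

**Proof.** (i) Bounded complexity is sufficient by (2). Conversely, suppose that a procedure has no regret at all stakes. By (3), the number of corrections along each $h_\infty$ is then finite. Hence a single list in Step 3 of the proof of Proposition 1 serves for all $T$. The statement about trees is Proposition 5.

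(ii) The first claim follows from (i) and Proposition 4(ii). For the converse, let $\rho$ learn every $f\in F$ with every $\sigma$. For each finite string $y=(y_1,\dots,y_n)$ over $B$, define a map $g_y$ as follows. Let $a_1,\dots,a_t$ be the player's actions in $h$. For $n\le j\le t$, let $y_{j+1}$ be the most likely action under $\rho((a_1,y_1),\dots,(a_j,y_j))$, with ties broken in a fixed order. Put $g_y(h):=\delta_{y_{t+1}}$. With any positive weights summing to 1, these maps form a catalog.

Fix $f\in F$ and $h_\infty$, and let $b'_{t+1}$ be the action prescribed by $f(h_t)$. Suppose that the player takes the actions of $h_\infty$ regardless of the history. Since $f$ is pure and reactive, the play is then $((a_t,b'_t))_t$ with probability 1. Along this play, the most likely action under $\rho$ is correct from some period $n$ on. For $y=(b'_1,\dots,b'_n)$, we therefore have $g_y(h_t)=f(h_t)$ for all $t$. Thus $F$ has bounded complexity. □

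Part (i) is a no-regret counterpart of Noguchi's characterization. Weak merging is possible exactly when countably many rules eventually approximate each theory on almost all of its own plays. No regret at all stakes is possible exactly when countably many rules approximate it on every play, the rule being allowed to depend on the play.

The converse in (ii) can fail for mixed reactive theories.

**Example 2.** Let $\#A=1$ and $B=\{0,1\}$. For $z\in\{0,1\}^{\mathbb N}$, let $f^z$ play $z_k$ in period $10^k$. In all other periods let it play 1 with probability $\sum_k2z_k3^{-k}$. Sequences that differ in their first $k$ digits give probabilities at least $3^{-k}$ apart. By Hoeffding's inequality, the frequency in the other periods before $10^k$ identifies $z_k$, except with probability at most $2\exp(-(10^k-k)9^{-k}/2)$. These bounds are summable, so the set is uniformly learnable.

However, any two of these uncountably many theories differ by $\sqrt2$ in some period. Along a given play, a member of a catalog can stay within $1/2$ of at most one of them. The complexity is therefore not bounded. ◊

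## 6. Concluding remarks

For exposed sets of theories, almost weak merging under every strategy of the player is possible exactly when no regret is. I close by measuring the gap between the two standards for unrestricted sets, and by noting what remains open.

### *Size of learnable and regret-free sets*

Let $\#A=1$. Regard $\mathcal C:=\Delta(B)^H$ as a closed convex subset of the space $X$ of bounded maps $H\to\mathbb R^B$, with the supremum norm.

Following Anderson and Zame (2001), a universally measurable set $E\subseteq\mathcal C$ is *shy in $\mathcal C$* if the following holds. For every $c\in\mathcal C$, every $\gamma>0$, and every neighborhood $V$ of $c$, some Borel probability measure $\nu$ with compact support in $V\cap(c+\gamma(\mathcal C-c))$ satisfies $\nu(E+x)=0$ for all $x\in X$. Subsets of such sets are also called shy.

Noguchi (2015) observes that the theories *surely* eventually generated by a countable family $\{\mathcal P_i\}_i$ form a shy set. He asks whether the same is true of the canonical learnable set $\mathrm{EG}(\{\mathcal P_i\}_i)$. A theory $f$ belongs to this set if, for every $\varepsilon>0$, it varies by at most $\varepsilon$ within each class of some $\mathcal P_i$, when attention is restricted to a set of plays of probability 1 and to sufficiently late periods of each.

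Let $F_0$ be the set of theories learned by the constant prior $\bar p$. Its members are eventually almost constant on almost every play. Hence $F_0\subseteq\mathrm{EG}(\{\mathcal P_i\}_i)$ for every nonempty family.

**Theorem 3.** *Let $\#A=1$.*

*(i) Every compact set $K\subseteq\mathcal C$ of diameter at most $1/\#B$ has a translate contained in $F_0$. Consequently, $\mathrm{EG}(\{\mathcal P_i\}_i)$ is not shy in $\mathcal C$ for any nonempty family.*

*(ii) Every regret-free set of theories is shy in $\mathcal C$.*

The proof is in Appendix C. The translation in (i) is a function of the history. It estimates which member of $K$ is at work and cancels it.

### *Remaining questions*

Example 2 shows that no regret at all stakes is stronger than weak merging for mixed theories. I have not found a guarantee on all plays that is equivalent to weak merging in that case. Also, regret-freeness allows arbitrary payoff sequences. No regret in one fixed stage game is a weaker requirement, and it is not characterized here.

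## Appendix A

For $\varepsilon>0$, let $\kappa_\varepsilon$ equal 0 on $[0,2\varepsilon]$, equal 1 on $[3\varepsilon,\infty)$, and be linear in between. Define the continuous map $v_\varepsilon(d):=\kappa_\varepsilon(\|d\|)\,d/\|d\|$ on $\mathbb R^B$, with $v_\varepsilon(0):=0$.

**Lemma A.** *Let $(\mathcal F_t)$ be a filtration. Let $\xi_t$ be an $\mathcal F_{t+1}$-measurable vector with $\|\xi_t\|\le\sqrt2$, let $m_t:=E[\xi_t\mid\mathcal F_t]$, and let $d_t$ be an $\mathcal F_t$-measurable vector. Suppose that $0<\varepsilon\le1$, that $0<\lambda\le\varepsilon/4$, and that*
$$\sup_T\prod_{t<T}\big(1+\lambda\,v_\varepsilon(d_t)\cdot\xi_t\big)<\infty.$$
*Then, almost surely, if $\|d_t-m_t\|\le\varepsilon$ for all large $t$, we have $\|m_t\|\le4\varepsilon$ for all large $t$.*

**Proof.** Put $N_T:=\sum_{t<T}\kappa_\varepsilon(\|d_t\|)$. The martingale $\sum_{t<T}v_\varepsilon(d_t)\cdot(\xi_t-m_t)$ has predictable quadratic variation at most $2N_T$. By the strong law for martingales, it is $o(N_T)$ almost surely on $\{N_T\to\infty\}$.

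If $\|d_t-m_t\|\le\varepsilon$, then $v_\varepsilon(d_t)\cdot m_t\ge\varepsilon\kappa_\varepsilon(\|d_t\|)$. Suppose that this holds for all large $t$ and that $N_T\to\infty$. Outside a null set, the logarithm of the product is then at least $\lambda(\varepsilon-2\lambda)N_T-o(N_T)$. This tends to infinity, contrary to the hypothesis. Hence $N_T$ is bounded, and $\|d_t\|<3\varepsilon$ for all large $t$. □

**Proof of Proposition 4.** *Step 1: construction.* Halve the weights, and add $\rho_0$ to the catalog with weight $1/2$. The proof does not use the finiteness of the members' ranges.

Let $\varphi_1,\varphi_2,\dots$ be uniformly dense among the continuous maps from $\Delta(B)^2$ to the unit ball of $\mathbb R^B$. Include in this sequence the maps $(p,p')\mapsto v_{1/\ell}(p-p')$ for all integers $\ell\ge1$.

Start with weights $W_0(g,j,k):=w(g)2^{-j-k}$. Suppose that the weights at $h_t$ are positive and sum to at most 1. Then
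$$G(p):=\sum_{g,j,k}\lambda_kW_t(g,j,k)\,\varphi_j(g(h_t),p)$$
is continuous. By Brouwer's theorem, some $p\in\Delta(B)$ equals the projection of $p+G(p)$ onto $\Delta(B)$. For this $p$, we have $G(p)\cdot(\delta_b-p)\le0$ for all $b$.

Set $\rho(h_t):=p$ and $\xi_t:=\delta_{b_{t+1}}-\rho(h_t)$, and let
$$W_{t+1}(g,j,k):=W_t(g,j,k)\big(1+\lambda_k\,\varphi_j(g(h_t),\rho(h_t))\cdot\xi_t\big).$$
The weights remain positive, and their sum does not increase. Thus $W_T(g,j,k)\le1$ on every history.

*Step 2: part (i).* Taking logarithms gives
$$\sum_{t<T}\varphi_j(g(h_t),\rho(h_t))\cdot\xi_t\le\frac{-\log w(g)+j+k}{\lambda_k}+2\lambda_kT.\tag{6}$$
Take a continuous $\varphi$, scaled into the unit ball, and take $\gamma>0$. Choose $\varphi_j$ within $\gamma$ of $\varphi$. Choose $\varepsilon$ so that $\varphi$ changes by at most $\gamma$ when its first argument changes by at most $\varepsilon$. For each large $T$, apply (6) to a $g$ that attains $L^\varepsilon_T(f,h_\infty)$. The upper limit of the average in (1) is then at most $2\sqrt2\gamma+2\lambda_k$. Since $\gamma$ and $k$ are arbitrary, and the same applies to $-\varphi$, we obtain (1).

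*Step 3: weak merging.* Fix $\sigma$ and $f$. Under $\mu(\sigma,f)$, the conditional mean of $\xi_t$ is $m_t=f(h_t)-\rho(h_t)$. For each member $g$ and each $\ell$, apply Lemma A with $d_t:=g(h_t)-\rho(h_t)$, $\varepsilon:=1/\ell$, and some $\lambda_k\le1/(4\ell)$. The product is bounded by Step 1.

There are countably many pairs $(g,\ell)$. So, almost surely, whenever some member is eventually within $1/\ell$ of $f$ along the play, $\rho$ is eventually within $4/\ell$ of $f$. This proves (ii). Taking $g=\rho_0$ proves the first case of (iii).

*Step 4: almost weak merging.* Since $\rho_0$ is a member of the catalog, Step 2 shows that the average of $(\rho_0(h_t)-\rho(h_t))\cdot\xi_t$ tends to zero. Suppose that $\rho_0$ almost learns $f$ with $\sigma$. Then the average of $m_t\cdot\xi_t$ also tends to zero almost surely. Subtracting the martingale differences $m_t\cdot(\xi_t-m_t)$ shows that the average of $\|m_t\|^2$ tends to zero almost surely. □

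## Appendix B

Step 3 below adapts Littlestone's (1988) algorithm; compare the covering bounds for trees in Rakhlin et al. (2015b). Step 5 is a standard argument for analytic sets; see Solecki (1994).

**Proof of Proposition 5.** *Step 1: trees force long descriptions.* Take a tree with constant $\varepsilon$, and take any catalog. Let $h^z_\infty$ be the infinite history that extends all the $h^{z|n}$. Consider those $z$ for which
$$L^{\varepsilon/3}_{|h^{z|n}|}(f^z,h^z_\infty)\le\tfrac n2\log2.\tag{7}$$
For each of them, one of at most $2^{n/2}$ members of the catalog is within $\varepsilon/3$ of $f^z$ at $h^{z|0},\dots,h^{z|(n-1)}$. By Definition 5, a given member can do this for at most one value of $z|n$.

Draw the digits of $z$ by fair coin tosses. Then (7) implies an event of probability at most $2^{-n/2}$. By the Borel–Cantelli lemma, some $z$ violates (7) for all large $n$. The description length of $f^z$ along $h^z_\infty$ is therefore unbounded. If the tree is dense, it is not sublinear.

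*Step 2: cuts and ranks.* Now let $F$ be analytic and nonempty. Take a complete separable metric space $\Theta$ and a continuous map $\theta\mapsto(f_\theta,h_\theta)$ onto the set of all pairs of a theory in $F$ and an infinite history.

Fix $\varepsilon>0$. A *cut* at $h\in H$ is specified by $b\in B$ and an integer $j$. It assigns to each $N\subseteq\Theta$ two relatively open *sides*,
$$N_0:=\{\theta\in N:h<h_\theta,\ f_\theta(h)[b]<j\varepsilon\},\qquad N_1:=\{\theta\in N:h<h_\theta,\ f_\theta(h)[b]>(j+1)\varepsilon\}.$$
Define ranks by $r_{m,T}(\varnothing):=-1$. For nonempty $N$, let $r_{m,T}(N):=0$ if $m\ge T$, and otherwise
$$r_{m,T}(N):=\max\Big\{1+\min_{i=0,1}r_{|h|+1,T}(N_i):\ \text{cuts at }h\text{ with }m\le|h|<T\Big\}.$$
The rank is nondecreasing in $N$ and nonincreasing in $m$. These facts and the recursion give $r_{m+1,T}(N)\ge r_{m,T}(N)-1$.

For $0<c\le1/2$, call $N$ *$c$-thin* if $r_{0,T}(N)\le cT$ for all large $T$. Call $N$ *flat* if every cut leaves one of its sides empty. Both properties pass to subsets.

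Finally, partition $\Delta(B)$ into $M$ cells of diameter at most $\varepsilon$ in the maximum norm. Choose a point in each cell, and call it the center.

*Step 3: describing a thin set.* Fix $N$ and $T$. To each $T$-list, with cells as marks, associate a map $g$ by running the following algorithm along the history.

Start with $V_0:=N$. At $h_t$, with $t<T$, put
$$V_t(D):=\{\theta\in V_t:h_t<h_\theta,\ f_\theta(h_t)\in D\}$$
for each cell $D$. Let $D^*$ maximize $r_{t+1,T}(V_t(D))$, with ties broken in a fixed order.

- If $t$ is unlisted, let $g(h_t)$ be the center of $D^*$, and let $V_{t+1}:=V_t$.
- If $t$ is marked $D$, let $g(h_t)$ be the center of $D$, and let $V_{t+1}:=V_t(D)$.

Put $g:=\bar p$ on histories of length at least $T$.

Given $\theta\in N$, build a list along $h_\theta$ as follows. Let $D$ be the cell containing $f_\theta(h_t)$. List $t$, with mark $D$, exactly when the centers of $D$ and $D^*$ differ by more than $4\varepsilon$ in some coordinate. Then $\theta\in V_t$ for all $t\le T$. Moreover, $g(h_t)$ is within $5\varepsilon$ of $f_\theta(h_t)$ in the maximum norm for all $t<T$.

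At a listed time, the two cells are separated by more than $2\varepsilon$ in one coordinate. So $V_t(D)$ and $V_t(D^*)$ lie in opposite sides of some cut of $V_t$ at $h_t$. By the choice of $D^*$,
$$r_{t,T}(V_t)\ge1+r_{t+1,T}(V_{t+1}).$$
The ranks $r_{t,T}(V_t)$ are nonnegative and never increase. Hence the list has at most $r_{0,T}(N)$ elements.

Give these maps the weights (4), over all $T$. If $N$ is $c$-thin and $\theta\in N$, the resulting catalog satisfies
$$\limsup_T\frac1TL_T^{5\varepsilon\sqrt{\#B}}(f_\theta,h_\theta)\le-c\log c-(1-c)\log(1-c)+c\log M.$$
For fixed $\varepsilon$, the right side tends to zero with $c$. Suppose that, for all rational $\varepsilon$ and $c$, the space $\Theta$ is a countable union of $c$-thin sets. Pooling the catalogs then shows that $F$ has sublinear complexity.

*Step 4: describing a flat set.* Let $N$ be flat. For each $h$, the values $f_\theta(h)$ with $\theta\in N$ and $h<h_\theta$ differ by at most $2\varepsilon$ in every coordinate. Let $g(h)$ be the center of a cell containing one of them, or $\bar p$ if there is none. For every $\theta\in N$, the map $g$ is within $3\varepsilon$ of $f_\theta$, in the maximum norm, along all of $h_\theta$. Thus, if $\Theta$ is a countable union of flat sets for every rational $\varepsilon$, then $F$ has bounded complexity.

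*Step 5: constructing a tree.* Suppose that $F$ does not have sublinear (respectively, bounded) complexity. Fix $\varepsilon$, and in the first case $c$, such that $\Theta$ is not a countable union of $c$-thin (respectively, flat) sets. Call such sets *small*.

Let $O$ be the union of all open sets that are countable unions of small sets. By the Lindelöf property, $O$ is itself such a union. Hence $\Theta^*:=\Theta\setminus O$ is closed and nonempty. No nonempty relatively open subset of $\Theta^*$ is small: if $U$ is open and $U\cap\Theta^*$ is small, then $U\subseteq O$.

Let $N$ be a nonempty relatively open subset of $\Theta^*$, and let $m\ge0$.

- In the first case, there are arbitrarily large $T$ with $r_{m,T}(N)\ge r_{0,T}(N)-m\ge cT/2$. Unwinding the recursion gives a complete binary tree of cuts of depth at least $cT/2$, with all sides nonempty. The lengths of its histories lie in $[m,T)$ and strictly increase along each branch.
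- In the second case, shrink $N$ so that $f_\theta(h)$ varies by less than $\varepsilon$ over $N$ at each of the finitely many $h$ with $|h|<m$. Since the smaller set is not flat, some cut has two nonempty sides. Its history must have length at least $m$.

Start from $\Theta^*$, and repeat the relevant operation in stages. After stage $n$, replace each terminal side by a nonempty relatively open subset that has diameter at most $2^{-n}$ and whose closure lies in that side. Continue from each of these subsets, with $m$ larger than all the lengths used so far.

Let $h^s$ be the history of the cut at node $s$. The histories along a branch have increasing lengths, and any finitely many of them are initial segments of a common $h_\theta$. Therefore $h^s<h^{s0}$ and $h^s<h^{s1}$. By completeness, each infinite branch $z$ determines a point $\theta(z)$ that lies in all the sides along it. With $f^z:=f_{\theta(z)}$, we obtain a tree in $F$.

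In the first case, each stage adds at least $cT/2$ cuts to the branch, all at histories shorter than $T$. Hence $\limsup_nn/|h^{z|n}|\ge c/2$ for every $z$, and the tree is dense. □

## Appendix C

**Proof of Theorem 3.** *Step 1: the translation.* Let $g_1,g_2,\dots$ be dense in $K$. For $\ell\ge1$, put $\Phi_\ell(d):=\int_0^{\|d\|}\kappa_{1/\ell}(r)\,dr$. This function is nondecreasing in $\|d\|$, and its gradient is $v_{1/\ell}(d)$.

I define $x:H\to\Delta(B)$ recursively, starting with weights $W_0(n,\ell):=2^{-n-\ell}$. Suppose that the weights at $h_t$ are positive and sum to 1. Consider the continuously differentiable function
$$J(p):=\sum_{n,\ell}\frac{W_t(n,\ell)}{4\ell}\,\Phi_\ell\big(g_n(h_t)-p\big),\qquad p\in\mathbb R^B.$$
Projection onto the closed convex hull of $\{g_n(h_t)\}_n$ does not increase the distance to any $g_n(h_t)$. So $J$ has a global minimizer in this compact hull. Let $x(h_t)$ be one, and put
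$$W_{t+1}(n,\ell):=W_t(n,\ell)\Big(1+\frac1{4\ell}\,v_{1/\ell}\big(g_n(h_t)-x(h_t)\big)\cdot(\delta_{b_{t+1}}-\bar p)\Big).$$
The gradient of $J$ vanishes at $x(h_t)$. Hence the new weights, which are positive, again sum to 1 for every $b_{t+1}$.

*Step 2: the translate is learned.* Take $f\in K$, and put $f':=f-x+\bar p$. Since $\|f(h)-x(h)\|\le1/\#B$ for all $h$, the map $f'$ is a theory. Under $f'$, the vector $\xi_t:=\delta_{b_{t+1}}-\bar p$ has conditional mean $m_t=f(h_t)-x(h_t)$.

Given $\ell$, choose $g_n$ within $1/\ell$ of $f$ in the supremum norm. Apply Lemma A with $d_t:=g_n(h_t)-x(h_t)$, $\varepsilon:=1/\ell$, and $\lambda:=1/(4\ell)$. The product is bounded by Step 1. It follows that $\limsup_t\|f'(h_t)-\bar p\|\le4/\ell$ almost surely. Since $\ell$ is arbitrary, $f'\in F_0$. Thus $K\subseteq F_0+(x-\bar p)$.

If $V$ is a small enough ball, the support of every measure allowed in the definition of shyness (with $\gamma\le1$) is such a set $K$. That measure gives probability 1 to a translate of $F_0$. Hence no set containing $F_0$ is shy. This proves (i).

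*Step 3: regret-free sets.* By Proposition 1, a regret-free set has sublinear complexity with respect to some catalog. Fix one $h_\infty$. Let $E$ be the set of all $f\in\mathcal C$ with $L^\varepsilon_T(f,h_\infty)=o(T)$ for every $\varepsilon>0$. This set is Borel, and it suffices to show that it is shy.

Fix distinct $b,b'\in B$, and draw independent fair signs $\omega_0,\omega_1,\dots$. Consider the event that two members $g,g'$ of the catalog, each with weight at least $e^{-T/10}$, satisfy
$$\omega_t\big(g(h_t)[b]-g'(h_t)[b]\big)>0\quad\text{for all }t<T.$$
Its probability is at most $e^{T/5}2^{-T}$. We can therefore fix signs for which it occurs for only finitely many $T$. Put $e(h):=\omega_{|h|}(\delta_b-\delta_{b'})$.

Suppose that $f,f'\in E$ and $f-f'=\tau e$ with $\tau>0$. Approximating both theories within $\tau/3$ shows that the event occurs for all large $T$, a contradiction. So each line parallel to $e$ meets each translate of $E$ in at most one point.

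Given $c$, $\gamma$, and $V$, consider the segment
$$\{c+\gamma'(\bar p+\tau e-c):|\tau|\le1/\#B\}.$$
For small $\gamma'>0$, it lies in $V\cap(c+\gamma(\mathcal C-c))$. The uniform measure on it vanishes on every translate of $E$. This proves (ii). □
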